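\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dAI}{d_{\rm AI}}
\newcommand{\Fp}{F_{\rm p}}
\newcommand{\Fa}{F_{\rm a}}
\newcommand{\op}{{\rm op}}

\title{Bounding Quotient Sample Complexity with Two Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To know what a hidden physical representation costs to measure, one must know how
many readouts it takes to tell two candidates apart.  Zhang and Xu determined this
cost for a carrier and a normalized material observed through an unknown
calibration.  We give a simpler, self-contained proof of their end-to-end quotient
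sample-complexity theorem.  One matrix identity gives both separation estimates.
One inequality between two hypotheses gives every lower bound: when the second
hypothesis is chosen after the method, the dimension term and the confidence term
come out of the same logarithm.  No packing set, Fano inequality, or separate
confidence argument is needed.  The proof also makes the lower-bound constants
explicit and reduces the condition-number exponents in the two separation constants
to two thirds and one third of their original values.
\end{abstract}

\section{Introduction}

Representation-language discovery, introduced by Zhang and Xu \cite{zx}, asks for
the cell structure and material law behind a record of anonymous experiments.  Its
main quantitative result is the end-to-end quotient sample-complexity theorem
\cite[Theorem~3]{zx}, which the appendix of that paper calls the main theorem.  An
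observer reads noisy $n\times n$ matrices $SAN$, where $S$ is an unknown material,
$N$ is an unknown calibration, and $A$ is the identity, a known probe, or a
signature of an unknown carrier.  The theorem says that order
$1+\sigma^2\alpha_0^{-2}\epsilon^{-2}[n^2+\log(1/\delta)]$ readouts are necessary
and sufficient to find the carrier exactly and the material to accuracy
$\epsilon$, with failure probability $\delta$.

The original proof of necessity has three branches.  A packing in a bi-Lipschitz
exponential chart and Fano's inequality give the dimension term, a binary test
gives the confidence term, and another binary test gives the topological term.  We
obtain all three from one inequality.

This note makes three contributions.  (i) We derive the dimension and confidence
terms together, by comparing the identity material with a single alternative.  The
same comparison gives the topological bound with its exact constant.  (ii) We
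reduce the separation estimates to one identity whose leading coefficient is a
scalar at least one.  This removes a matrix inversion and improves both constants.
(iii) We prove every step from the spectral theorem and the inequalities of
Cauchy--Schwarz, AM--GM, Jensen, and Markov.  No result of \cite{zx} is assumed.

\section{Related work and distinction}

The closest work is \cite{zx}, which contains the only earlier proof known to us.
The model, the theorem, and the estimator are due to its authors.  We also keep
their normalization of response differences, their use of the trace-free part of
$S'^{-1}S$, and their least-squares argument.  Our changes are the expansion in
\eqref{eq:identity}, the estimates drawn from it, and the proof of necessity.

High-probability lower bounds are commonly proved one term at a time.  For a
Gaussian mean, Ma, Verchand, and Samworth use Le Cam's method for the confidence
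term and Assouad's lemma for the dimension term \cite[Proposition~10]{mvs}.  Volume
and small-ball arguments remove the need for a packing \cite{dw,cgz}.  They have
been developed for interactive experiments \cite{chen,bongole} and for minimax
quantiles \cite{bongole,esposito}, and alternatives that depend on the algorithm
are central to \cite{foster}.  Our argument belongs to this family, and we claim no
new general inequality.  Its averaging step is the Fubini argument of Ghosh and
Pratt \cite{ghosh,pratt}.  Its testing step is the standard change of measure
\cite{kullback,kcg}, written for the symmetrized divergence of Jeffreys
\cite{jeffreys}.  What this note adds is that these two short steps supply the whole
necessity half of the theorem.

The geometric input is small.  Inequality \eqref{eq:log} is a weak form of the
exponential metric increasing property \cite[Theorem~6.1.4]{bhatia}.  The weak form
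is enough here, and we prove it by a trace computation.

\section{Problem and sample complexity}
\label{sec:problem}

Throughout, $n\geq2$, and $\|\cdot\|$ is the Frobenius norm of a real matrix or of
a stack of matrices.  A parameter is a triple $\theta=(X,S,N)$.  The carrier $X$
lies in a finite family, and the $n\times n$ matrices $S,N$ satisfy
\[
 S=S^{\mathsf T}\succ0,\qquad \det S=1,\qquad \kappa(S)\leq\kappa_S,\qquad
 s_{\min}(N)\geq\alpha_0>0.
\]
The class $\mathcal M$ is any nonempty set of such triples.  In particular, the
restriction $\kappa(N)\leq\kappa_N$ of \cite{zx} may be imposed or omitted.
Material error is $\dAI(S,S')=\|\log(S'^{-1/2}SS'^{-1/2})\|$, the Euclidean norm of
the logarithms of the eigenvalues of $S'^{-1}S$.

Two known probes $B_1,B_2$, with $\|B_i\|_\op\leq1$, have gap at least
$\zeta_0>0$.  This means that for all real $Z,V$ with $\tr Z=0$,
\begin{equation}
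 \|V\|^2+\sum_{i=1}^2\|[Z,B_i]+B_iV\|^2\geq\zeta_0^2\|Z\|^2 .
 \label{eq:gap}
\end{equation}
Each carrier has a signature $K(X)=(K_1(X),\ldots,K_r(X))$, written in one common
gauge, with
\begin{equation}
 \sum_{a=1}^r\|K_a(X)\|_\op^2\leq k^2,\qquad
 X\not\cong X'\ \Longrightarrow\ \|K(X)-K(X')\|\geq\gamma_*>0 .
 \label{eq:signature}
\end{equation}

The available responses are $SAN$ for $A=I,B_1,B_2,K_1(X),\ldots,K_r(X)$, denoted
$C_0(\theta),\ldots,C_{r+2}(\theta)$.  Write $\Fp(\theta)$ for the stack of the
first three and $\Fa(\theta)$ for the stack of all $3+r$.  An experiment selects one
response and observes it with fresh independent $\mathcal N(0,\sigma^2)$ noise in
every entry, where $\sigma>0$.  A method may randomize and select adaptively.  It
outputs a carrier $\widehat X$ and a positive definite $\widehat S$, and it fails on
the event
\[
 \mathcal E=\{\widehat X\not\cong X\}\cup\{\dAI(\widehat S,S)>\epsilon\}.
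\]
Let $T^*(\epsilon,\delta)$ be the least budget of experiments with which some method
has $\Pr_\theta(\mathcal E)\leq\delta$ for all $\theta\in\mathcal M$.

Finally, let $\mathcal H$ be the space of trace-free symmetric matrices, of
dimension $p=n(n+1)/2-1$, and put
\begin{gather*}
 a_n=\frac{n-1}{n},\qquad
 A_*=\max\Bigl\{1,\max_{X,a}\|K_a(X)\|_\op\Bigr\},\qquad
 \Delta_K=\min_{X\not\cong X'}\|K(X)-K(X')\|,\\
 Q(d,\delta)=\Bigl(\sqrt d+\sqrt{2\log(2/\delta)}\Bigr)^2,\qquad
 \kl(q,q')=q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}.
\end{gather*}

\begin{theorem}[Quotient sample complexity, with explicit constants]
\label{thm:main}
Let $\epsilon>0$ and $0<\delta<1$, and fix any
\begin{equation}
 L_c\geq\frac{\kappa_S^{2a_n}}{\alpha_0\zeta_0},\qquad
 L_t\geq\frac{\kappa_S^{a_n}}{\alpha_0}
 \left(\sqrt{1+k^2}+\frac{2k}{\zeta_0}\right).
 \label{eq:constants}
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
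\item For all $\theta=(X,S,N)$ and $\theta'=(X',S',N')$,
\[
 \dAI(S,S')\leq L_c\|\Fp(\theta)-\Fp(\theta')\|,\qquad
 \|K(X)-K(X')\|\leq L_t\|\Fa(\theta)-\Fa(\theta')\|.
\]
In particular, $X\not\cong X'$ implies
$\|\Fa(\theta)-\Fa(\theta')\|\geq\gamma_*/L_t$.

\item With
\[
 m_c=\left\lceil\frac{4\sigma^2L_c^2}{\epsilon^2}Q(3n^2,\delta)\right\rceil,\qquad
 m_t=1+\left\lfloor\frac{4\sigma^2L_t^2}{\gamma_*^2}Q((3+r)n^2,\delta)\right\rfloor,
\]
the estimator of Section~\ref{sec:procedure} uses
$T^{\rm up}=3\max\{m_c,m_t\}+rm_t$ experiments and has
$\Pr_\theta(\mathcal E)\leq\delta$ for every $\theta\in\mathcal M$.

\item Suppose that, for some carrier $X$ and some $0<\rho\leq1$, the class contains
$(X,e^H,\alpha_0I)$ for all $H\in\mathcal H$ with $\|H\|\leq\rho$.  If
$\epsilon\leq\rho/8$ and $\delta\leq1/4$, then
\[
 T^*\geq2^{-10}\,\frac{\sigma^2[p+\log(1/\delta)]}{\alpha_0^2A_*^2\epsilon^2}.
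\]

\item Suppose that the class contains $(X,I,\alpha_0I)$ and $(X',I,\alpha_0I)$ for
a pair attaining $\Delta_K$.  If $\delta<1/2$, then
\[
 T^*\geq\frac{2\sigma^2\kl(1-\delta,\delta)}{\alpha_0^2\Delta_K^2}.
\]

\item Under the hypotheses of \textup{(c)}, with implied constants depending only on
$r,k,\kappa_S,\zeta_0,\gamma_*$,
\[
 T^*(\epsilon,\delta)=\Theta\!\left(1+
 \frac{\sigma^2}{\alpha_0^2\epsilon^2}\bigl[n^2+\log(1/\delta)\bigr]\right).
\]
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:proof}.  Since $\kappa_S\geq1$, we may take
$\kappa_S^{3a_n}$ in both constants of \eqref{eq:constants}, which gives the
statement of \cite[Theorem~3]{zx}.  The hypotheses in (c) and (d) are those of the
appendix of that paper.  If $\kappa_S>1$ and every normalized material is allowed,
then $\kappa(e^H)\leq e^{2\|H\|}$ lets us take
$\rho=\frac12\min\{1,\log\kappa_S\}$.  Part (c) then covers
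$\epsilon\leq c_0\min\{1,\log\kappa_S\}$, as in \cite{zx}, with $c_0=1/16$.

\subsection{Why two hypotheses are sufficient}

A pair of hypotheses fixed in advance does not reveal the dimension, because a
method can be tuned to that pair.  We therefore fix the method first and run it on
the material $I$.  Any one output is accurate for at most a fraction $4^{-p}$ of the
materials $e^H$ with $\|H\|\leq8\epsilon$.  So one of these materials is matched
with probability at most $4^{-p}$.  When that material is the true one, it is
matched with probability at least $1-\delta$.  The log-odds of a single event thus
change by order $p+\log(1/\delta)$ between two parameters at distance $O(\epsilon)$,
and the experiments must pay for this change.

\section{Two-stage recovery procedure}
\label{sec:procedure}

The estimator is that of \cite{zx}.  In the first stage (carrier), it reads all
$3+r$ responses $m_t$ times and forms the average $\overline Y_{\rm a}$.  It returns
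the carrier $\widehat X$ of a minimizer of $\|\overline Y_{\rm a}-\Fa(\theta')\|$.

In the second stage (material), it reads the first three responses a further
$(m_c-m_t)_+$ times and averages all their readouts into $\overline Y_{\rm p}$.  It
returns the material $\widehat S$ of a minimizer of
$\|\overline Y_{\rm p}-\Fp(\theta')\|$.  The total cost is
$(3+r)m_t+3(m_c-m_t)_+=T^{\rm up}$.

Both fits range over the closure of $\mathcal M$, whose members satisfy the same
constraints.  Minimizers exist because $X$ and $S$ range over compact sets and
$\|SN\|\to\infty$ as $\|N\|\to\infty$.  Ties are broken lexicographically.

\section{Discussion}

Table~\ref{tab:compare} lists what each proof uses.  The largest saving is in the
lower bound.  The gain in $L_t$ comes from a shorter step: the original argument
isolates $S'^{-1}S\,(K(X)-K(X'))$ and pays $\kappa_S^{2a_n}$ to remove the matrix
factor, whereas we isolate a scalar multiple of $K(X)-K(X')$.

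\begin{table}[ht]
\centering
\small
\caption{Ingredients and constants of the two proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Zhang and Xu \cite{zx} & This note\\
\midrule
Material separation & factor $\kappa_S^{3a_n}$ & factor $\kappa_S^{2a_n}$\\
Carrier separation & matrix inversion; factor $\kappa_S^{3a_n}$
 & AM--GM; factor $\kappa_S^{a_n}$\\
Upper bound & least squares & unchanged\\
Dimension term & bi-Lipschitz chart, packing, Fano
 & \eqref{eq:log}, one average, Lemma~\ref{lem:two}\\
Confidence term & separate binary test & no further step\\
Topological term & another binary test & Lemma~\ref{lem:two}\\
Constants $c,\ c_0$ & unspecified & $2^{-10},\ 1/16$\\
\bottomrule
\end{tabular}
\end{table}

The exponent in $L_t$ cannot be lowered in general.  Take $N=N'=\alpha_0I$ and
$S=S'=\kappa_S^{1/n}\operatorname{diag}(\kappa_S^{-1},1,\ldots,1)$, with signatures
that differ only in their first rows.  Then
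$\|\Fa(\theta)-\Fa(\theta')\|=\alpha_0\kappa_S^{-a_n}\|K(X)-K(X')\|$.  We make no
optimality claim for the other constants.  The qualitative identification and
impossibility theorems of \cite{zx}, and its experiments, are separate results and
are not treated here.

\section{Conclusion}

The quotient sample-complexity theorem follows at full strength from comparisons
between two parameters.  A matrix identity shows that distant parameters give
distant responses.  A likelihood-ratio inequality shows that some nearby parameter
is expensive to exclude, and its cost contains both dimension and confidence.

\begin{thebibliography}{99}
\small

\bibitem{bhatia}
R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{bongole}
R.~Bongole, A.~Zamani, T.~J. Oechtering, and M.~Skoglund. Risk level dependent
minimax quantile lower bounds for interactive statistical decision making.
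arXiv:2510.05808, 2025.

\bibitem{chen}
F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and
Le Cam with interaction: A unifying lower bound framework and characterization for
bandit learnability. arXiv:2410.05117, 2024.

\bibitem{cgz}
X.~Chen, A.~Guntuboyina, and Y.~Zhang. On Bayes risk lower bounds.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{dw}
J.~C. Duchi and M.~J. Wainwright. Distance-based and continuum Fano inequalities
with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem{esposito}
A.~R. Esposito. Minimax quantile bounds via information measures.
arXiv:2608.20857, 2026.

\bibitem{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of
interactive decision making. arXiv:2112.13487, 2021.

\bibitem{ghosh}
J.~K. Ghosh. On the relation among shortest confidence intervals of different
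types. \emph{Calcutta Statistical Association Bulletin}, 10, 1961.

\bibitem{jeffreys}
H.~Jeffreys. An invariant form for the prior probability in estimation problems.
\emph{Proceedings of the Royal Society A}, 186, 1946.

\bibitem{kcg}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models. \emph{Journal of Machine Learning
Research}, 17, 2016.

\bibitem{kullback}
S.~Kullback. \emph{Information Theory and Statistics}. Wiley, 1959.

\bibitem{mvs}
T.~Ma, K.~A. Verchand, and R.~J. Samworth. High-probability minimax lower bounds.
arXiv:2406.13447, 2024.

\bibitem{pratt}
J.~W. Pratt. Length of confidence intervals. \emph{Journal of the American
Statistical Association}, 56, 1961.

\bibitem{zx}
L.~Zhang and C.~Xu. Discovering physical representation languages.
arXiv:2609.23381, 2026.

\end{thebibliography}

\appendix

\section{Proof details}
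\label{app:proof}

We use the function $\phi(x)=e^x+e^{-x}-2$.  The exponential series shows that
$x^2\leq\phi(x)$ for all real $x$, and that $\phi(x)\leq2x^2$ and
$|e^x-1|\leq2|x|$ for $|x|\leq1$.

\subsection{Global separation: part (a)}

Put $\mu=\kappa_S^{a_n}$.  The smallest eigenvalue $s$ of an admissible material
satisfies $1\leq s(\kappa_Ss)^{n-1}$, so $s\geq\mu^{-1}$.  Likewise the largest is at
most $\mu$.  Hence the eigenvalues $\lambda_i$ of $S'^{-1}S$, which are those of
$S'^{-1/2}SS'^{-1/2}$, are at least $\mu^{-2}$ and have product one.  Write
\[
 S'^{-1}S=tI+Z,\qquad \tr Z=0,\qquad V=S'^{-1}S-N'N^{-1}.
\]
The scalar $t$ is the mean of the $\lambda_i$, so $t\geq1$ by AM--GM.  For any
matrices $A,A'$,
\begin{equation}
 S'^{-1}(SAN-S'A'N')N^{-1}=t(A-A')+ZA-A'Z+A'V.
 \label{eq:identity}
\end{equation}
Let $D_{\rm p}$, $D_K$, and $D_{\rm a}$ be the stacks of these matrices over the
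first three responses, the last $r$, and all responses.  The left side of
\eqref{eq:identity} gives
\begin{equation}
 \|D_{\rm p}\|\leq\frac{\mu}{\alpha_0}\|\Fp(\theta)-\Fp(\theta')\|,\qquad
 \|D_{\rm a}\|\leq\frac{\mu}{\alpha_0}\|\Fa(\theta)-\Fa(\theta')\|.
 \label{eq:normalize}
\end{equation}
The right side gives $D_{\rm p}=(V,\ [Z,B_1]+B_1V,\ [Z,B_2]+B_2V)$.  Thus
$\|Z\|\leq\|D_{\rm p}\|/\zeta_0$ by \eqref{eq:gap}.

For the material, use $\sum_i\log\lambda_i=0$, then $x^2\leq\phi(x)$, then
$t\lambda_i\geq\mu^{-2}$:
\[
 \dAI(S,S')^2\leq\sum_i\log^2\frac{\lambda_i}{t}
 \leq\sum_i\frac{(\lambda_i-t)^2}{t\lambda_i}
 \leq\mu^2\tr(Z^2)\leq\mu^2\|Z\|^2 .
\]
So $\dAI(S,S')\leq\mu\|D_{\rm p}\|/\zeta_0$.  For the carrier, apply
\eqref{eq:identity} with $A=K_a(X)$ and $A'=K_a(X')$.  By $t\geq1$,
\eqref{eq:signature}, and Cauchy--Schwarz,
\[
 \|K(X)-K(X')\|\leq\|D_K\|+k\|V\|+2k\|Z\|
 \leq\left(\sqrt{1+k^2}+\frac{2k}{\zeta_0}\right)\|D_{\rm a}\|.
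\]
Inserting \eqref{eq:normalize} in these two bounds proves (a). \qed

\subsection{Two-stage upper bound: part (b)}

For $g\sim\mathcal N(0,I_d)$ and $x>1$, Markov's inequality applied to
$\exp((1-x^{-2})\|g\|^2/2)$, whose mean is $x^d$, gives the usual tail bound
\[
 \Pr\{\|g\|^2>dx^2\}\leq x^de^{-d(x^2-1)/2}\leq e^{-d(x-1)^2/2}.
\]
At $dx^2=Q(d,\delta)$ the right side is $\delta/2$.  So an average of $m$ readouts
of a $d$-entry stack has noise of norm at most $\sigma\sqrt{Q(d,\delta)/m}$, except
with probability $\delta/2$.  The true parameter is feasible in each fit, so the
fitted response is within twice the noise norm of the true response.  Let
$\theta_1,\theta_2$ be the minimizers in the two stages.  By a union bound and the
choice of $m_t,m_c$, with probability at least $1-\delta$,
\[
 \|\Fa(\theta_1)-\Fa(\theta)\|<\gamma_*/L_t,\qquad
 \|\Fp(\theta_2)-\Fp(\theta)\|\leq\epsilon/L_c .
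\]
Part (a) now gives $\widehat X\cong X$ and $\dAI(\widehat S,S)\leq\epsilon$. \qed

\subsection{Adaptive necessity: parts (c) and (d)}

\begin{lemma}[Two hypotheses]
\label{lem:two}
Suppose that $\|C_\ell(\theta)-C_\ell(\theta')\|\leq\Delta$ for every $\ell$.  Let a
method use at most $T$ experiments, and let $E$ be an event of its transcript with
$\Pr_\theta(E)\geq1-\delta$ and $\Pr_{\theta'}(E)\leq\beta$, where
$\delta,\beta\in(0,1/2)$.  Then
\[
 \frac{T\Delta^2}{\sigma^2}\geq(1-\delta-\beta)
 \left(\log\frac{1-\delta}{\delta}+\log\frac{1-\beta}{\beta}\right).
\]
\end{lemma}

\begin{proof}
Include the random seed in the transcript and pad the method to exactly $T$
experiments.  Let $U_j$ be the difference between the responses of $\theta$ and
$\theta'$ for the $j$th selected experiment.  It is determined by the past.  Under
$\theta$, with $W_j$ the $j$th noise matrix, the likelihood ratio $\Lambda$ of
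$\theta$ to $\theta'$ satisfies
\[
 \log\Lambda=\frac1{2\sigma^2}\sum_{j=1}^T
 \bigl(\|U_j\|^2+2\langle U_j,W_j\rangle\bigr),
 \qquad\text{so}\qquad
 \mathbb E_\theta\log\Lambda\leq\frac{T\Delta^2}{2\sigma^2}.
\]
Put $q=\Pr_\theta(E)$ and $q'=\Pr_{\theta'}(E)$.  The two laws have the same null
sets, so $0<q'<q<1$.  Since $\mathbb E_\theta[\Lambda^{-1}\mid E]=q'/q$, and
similarly for $E^c$, Jensen's inequality on these two events gives
$\mathbb E_\theta\log\Lambda\geq\kl(q,q')$.  Exchange $\theta$ and $\theta'$ and add:
\[
 \frac{T\Delta^2}{\sigma^2}\geq\kl(q,q')+\kl(q',q)
 =(q-q')\left(\log\frac q{1-q}+\log\frac{1-q'}{q'}\right).
\]
Now use $q\geq1-\delta$ and $q'\leq\beta$.
\end{proof}

The proof uses only that each experiment, given the past, has divergence at most
$\Delta^2/(2\sigma^2)$ in either direction.  Parts (c) and (d) therefore also hold
for any larger family of experiments obeying the same information bound.

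Fix a method with budget $T$ and failure probability at most $\delta$ on
$\mathcal M$.  For (d), apply the lemma to the two given parameters, with
$E=\{\widehat X\cong X\}$, $\beta=\delta$, and $\Delta=\alpha_0\Delta_K$.  Its right
side equals $2\kl(1-\delta,\delta)$, which proves (d).

For (c), we first check that for symmetric $G,H$,
\begin{equation}
 \dAI(e^G,e^H)\leq1\quad\Longrightarrow\quad\|G-H\|\leq2\,\dAI(e^G,e^H).
 \label{eq:log}
\end{equation}
Take orthonormal eigenbases $Gu_i=g_iu_i$ and $Hv_j=h_jv_j$, and put
$w_{ij}=(u_i^{\mathsf T}v_j)^2$, so that $\sum_{i,j}w_{ij}=n$.  Let $e^{x_i}$ be the
eigenvalues of $e^{-H}e^G$, so that $\sum_ix_i^2=\dAI(e^G,e^H)^2\leq1$.  Then
\eqref{eq:log} follows from
\begin{align*}
 \|G-H\|^2=\sum_{i,j}w_{ij}(g_i-h_j)^2
 &\leq\sum_{i,j}w_{ij}\,\phi(g_i-h_j)\\
 &=\tr(e^{-H}e^G+e^{-G}e^H-2I)=\sum_i\phi(x_i)\leq2\sum_ix_i^2 .
\end{align*}

Let $\mathcal B$ be the ball of radius $8\epsilon\leq\rho$ about $0$ in
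$\mathcal H$.  For $H\in\mathcal B$, put $\theta_H=(X,e^H,\alpha_0I)$ and
$E_H=\{\dAI(\widehat S,e^H)\leq\epsilon\}$.  By \eqref{eq:log}, $E_H$ forces $H$ to
lie within $2\epsilon$ of $\log\widehat S$, and hence within $2\epsilon$ of its
orthogonal projection onto $\mathcal H$.  For each output, such $H$ fill at most a
fraction $4^{-p}$ of the volume of $\mathcal B$.  By Fubini, the average of
$\Pr_{\theta_0}(E_H)$ over $\mathcal B$ is at most $4^{-p}$.  Thus some
$H\in\mathcal B$ has
\[
 \Pr\nolimits_{\theta_0}(E_H)\leq4^{-p},\qquad\text{while}\qquad
 \Pr\nolimits_{\theta_H}(E_H)\geq1-\delta .
\]
Every response of $\theta_H$ differs from that of $\theta_0$ by at most
$\alpha_0A_*\|e^H-I\|\leq16\alpha_0A_*\epsilon$.  Apply the lemma with this
$\Delta$ and $\beta=4^{-p}$.  Both $\delta$ and $\beta$ are at most $1/4$, and
$(1-x)/x\geq x^{-1/2}$ for $0<x\leq1/4$.  Hence
\[
 \frac{256\,T\alpha_0^2A_*^2\epsilon^2}{\sigma^2}
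 \geq\frac14\log\frac{4^p}{\delta}
 \geq\frac14\left[p+\log\frac1\delta\right],
\]
which proves (c). \qed

\subsection{Matching order: part (e)}

Put $R=\sigma^2\alpha_0^{-2}\epsilon^{-2}[n^2+\log(1/\delta)]$ and take equality in
\eqref{eq:constants}.  Then $\alpha_0L_c$ and $\alpha_0L_t$ are bounded in terms of
$k,\kappa_S,\zeta_0$.  Since $\epsilon\leq1$ and
$Q(d,\delta)\leq2d+6\log(1/\delta)$ for $\delta\leq1/4$, both $m_c$ and $m_t$ are
$O(1+R)$.  So (b) gives $T^*=O(1+R)$.

Conversely, $p\geq n^2/2$ and $A_*^2\leq\max\{1,k^2\}$, so (c) gives
$T^*=\Omega(R)$.  It also shows that the integer $T^*$ is positive.  Therefore
$T^*=\Omega(1+R)$, and Theorem~\ref{thm:main} is proved. \qed

\end{document}
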